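# Limits of prior knowledge in network reconstruction from randomly oriented data

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering the links of a node in an $n$-node network generically requires data of full rank $n$. Angulo et al. showed that a lower rank can suffice if each edge-weight is known to lie in one of three separated intervals. We determine how much lower, for known coupling functions, noiseless data and fixed intervals. If the gaps between the intervals exceed their widths, designed data can lack a fixed fraction of the $n$ dimensions. If the missing directions are instead uniformly random, a guarantee for all admissible networks allows only $(c_*+o(1))\ln n$ of them. For such random data, and independent weights with a positive Lipschitz density on the intervals, we find two further thresholds. The true sign pattern is the only consistent one up to $(\tau_*+o(1))n^{2/3}$ missing dimensions. It can be estimated exactly up to order $n/\sqrt{\ln n}$, and no further. The constants $c_*$ and $\tau_*$ are explicit and sharp. In these settings, prior bounds save a vanishing fraction of the experiments.

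---

The cost of inferring who acts on whom in a networked system is largely the cost of the experiments. Consider the model

$$\dot x_i=\sum_{j=1}^n a_{ij}f_{ij}(x_i,x_j)+u_i,\qquad i=1,\dots,n, \tag{1}$$

with known coupling functions $f_{ij}$ and inputs $u_i$. Let $f_i=(f_{i1},\dots,f_{in})^\top$, and let $M_i$ be the integral, or sum, of $f_if_i^\top$ over the recorded states. The data have *persistent excitation* (PE) if $M_i$ is nonsingular.

Angulo, Moreno, Lippner, Barabási and Liu [1] showed that PE is generically necessary even if one wants only the signs of the links, or only their number. As a remedy they proposed the prior knowledge

$$a_{ij}\in V=I_{-1}\cup I_0\cup I_1,\qquad I_0=[-\epsilon,\epsilon],\quad I_{\pm1}=\pm[a_{\min},a_{\max}], \tag{2}$$

where $0\le\epsilon<a_{\min}<a_{\max}$. With this prior, singular data can determine the signs, and they continue to do so after small deformations. Their example has two species and saves one dimension. How many dimensions can be saved in a large network?

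Results in compressed sensing point in both directions. For exactly finite-valued signals, random measurements save a fixed fraction of the dimensions even with convex decoding [2,3]. However, perturbations of the signal are amplified by compression [4,5]. Aeron, Saligrama and Zhao [6] proved a corresponding lower bound for support recovery, but for Gaussian perturbations, which at a fixed noise level destroy some signs even at full rank.

The closest result we know is that of Powell and Whitehouse [7]. They bound by $O(k^{3/2}/n)$ the radius of the set of vectors in $\mathbb R^k$ consistent with $n\gg k$ random unit measurements under uniform noise. That scale reappears below. We need the exact width of such a polytope, and we must allow weights to jump between intervals. Related Poisson polytopes are studied in [8,9].

Here we show that designed data can save a linear number of dimensions, while for randomly oriented data the saving has order $\ln n$, $n^{2/3}$ or $n/\sqrt{\ln n}$. The first applies to a guarantee for all networks, when the gaps exceed the widths. The other two apply to certifying and to estimating a network with independent, continuously distributed weights.

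## I. Results

Fix a node and write $a=(a_1,\dots,a_n)\in V^n$ for its incoming weights. Put $\mathcal K=\ker M_i$, and call $k=\dim\mathcal K$ the *deficit* of the data. The data reveal precisely the coset $a+\mathcal K$. Vectors in $(a+\mathcal K)\cap V^n$ are called *consistent*.

The *sign* $s_j$ is defined by $a_j\in I_{s_j}$. The connectivity pattern is $(|s_j|)_j$ and the in-degree is $\sum_j|s_j|$. The kernel *guarantees* a property if any two vectors of $V^n$ that differ by an element of $\mathcal K$ share it. This is the notion of reconstructability used in [1].

The *width* and the *gap* of the prior are

$$w=\max\{2\epsilon,\ a_{\max}-a_{\min}\},\qquad g=a_{\min}-\epsilon .$$

The set $V$ stays fixed as $n\to\infty$, and "w.h.p." means with probability tending to one. All proofs are in the Supplementary Information (SI).

### A. Designed data can save a fixed fraction of the rank

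**Theorem 1.**

(a) A kernel guarantees the sign pattern if and only if it guarantees the connectivity pattern, and if and only if it guarantees the in-degree.

(b) If $w\ge g$, a guarantee requires PE. If $w<g$, there is $L=L(V)$ such that a nonempty open set of kernels of dimension $\lfloor n/L\rfloor$ guarantees the signs.

(c) Let $\epsilon>0$ and $w_0=\min\{2\epsilon,a_{\max}-a_{\min}\}$. A guarantee requires

$$n-k\ge \frac{n}{\log_3(2a_{\max}/w_0)} .$$

For $V=\{-1,0,1\}+[-\epsilon,\epsilon]$, rank $\lceil n/\ell\rceil$ is achievable for every positive integer $\ell<\log_3(2a_{\max}/w_0)$.

By (a), counting the links remains as hard as finding them, so we concentrate on signs.

### B. Random data give a guarantee only up to a logarithmic deficit

The open set in Theorem 1(b) has vanishing measure. Call the data *randomly oriented* if $\mathcal K$ is uniformly distributed among the $k$-dimensional subspaces of $\mathbb R^n$, independently of $a$. This holds, for example, for linear couplings $f_{ij}=x_j$ when $\dot x_i-u_i$ is recorded at $n-k$ independent standard Gaussian states.

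**Theorem 2.** Suppose $w<g$. Let $y_*\in(0,1)$ solve $1-y+y\ln y=(w/g)^2$, and put $c_*=2y_*(g/w)^2$. Fix $\eta>0$. Randomly oriented data w.h.p. guarantee the signs if $k\le(1-\eta)c_*\ln n$, and w.h.p. do not if $k\ge(1+\eta)c_*\ln n$.

The logarithm has the same origin as the logarithmic dimension of nearly spherical sections of the cube [10].

### C. A typical network can be certified up to a deficit of order $n^{2/3}$

An experimenter needs only the network at hand to be unambiguous. Say that the data *certify* the signs if every consistent vector has the signs of $a$. We use the following assumption.

**(T)** We have $\epsilon>0$, and the weights $a_j$ are independent with a fixed density $p$ on $V$ that is Lipschitz and strictly positive.

Let $\kappa$ be the sum of the values of $p$ at the six endpoints of $V$.

**Theorem 3.** Assume (T) and randomly oriented data, with $k/n^{2/3}\to\tau\in(0,\infty)$. Put

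$$\Delta=\sqrt{\frac{2\pi}{3}}\ \frac{\tau^{3/2}}{\kappa}.$$

For every $\eta>0$, w.h.p. the following hold for all $j$ simultaneously.

(a) Every consistent $a'$ satisfies $|a'_j-a_j|\le\Delta+\eta$.

(b) For every $b\in V$ with $|b-a_j|\le\Delta-\eta$, some consistent $a'$ has $a'_j=b$ and has the signs of $a$ at all other indices.

Consequently, certification has the sharp threshold

$$\tau_*=\left(\frac{3g^2\kappa^2}{2\pi}\right)^{1/3}.$$

If $\tau<\tau_*$, the signs are certified w.h.p. If $\tau>\tau_*$, then w.h.p. a positive fraction of the $n$ possible links can each be inserted or deleted without changing the data or any other sign.

The exponent has a simple interpretation. Moving all weights by about $r$ is obstructed by the roughly $\kappa nr$ weights within distance $r$ of an endpoint. With $k$ free parameters one can evade about $k$ obstructions, so $r\approx k/(\kappa n)$. A single chosen weight can move $\sqrt k$ times farther, and it crosses the gap when $k^{3/2}\approx g\kappa n$.

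### D. No estimator tolerates a deficit beyond order $n/\sqrt{\ln n}$

Just above the threshold of Theorem 3, wrong sign patterns are consistent with the data but unlikely. Estimation therefore remains possible for longer.

**Theorem 4.** Assume (T) and randomly oriented data. There are $c_1,c_2>0$, depending only on $V$ and $p$, such that:

(a) If $k\le c_1n/\sqrt{\ln n}$, an estimator that solves $n$ convex quadratic programs finds all the signs w.h.p.

(b) If $k\ge c_2n/\sqrt{\ln n}$, every estimator, even one that knows $p$, finds all the signs with probability tending to zero.

### E. Example

Suppose each weight is known to be within $0.1$ of $-1$, $0$ or $1$. Then $w=0.2$ and $g=0.8$. For uniformly distributed weights, $\kappa=10$.

| Data | Goal | Largest deficit, to leading order |
|---|---|---|
| Designed | Guarantee for all networks | Between $0.5n$ and $0.55n$ |
| Randomly oriented | Guarantee for all networks | $\approx21.4\ln n$ |
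| Randomly oriented | Certify a typical network | $\approx3.13\,n^{2/3}$ |
| Randomly oriented | Estimate a typical network exactly | $\Theta(n/\sqrt{\ln n})$ |

The logarithmic limitation does not require Gaussian data. In the generalized Lotka–Volterra model, $f_{ij}=x_ix_j$. Suppose $\dot x_i-u_i$ is measured at $m$ positive abundance vectors, which form the rows of a matrix $X$. Then $\mathcal K=\ker X$ for every species.

**Theorem 5.** Let the entries of the $m\times n$ matrix $X$ be independent copies of a fixed nonconstant subgaussian variable, with any mean. For every $\delta>0$ there is $C$ such that, if $m\le n-C\ln n$, the following holds w.h.p. For all but at most $C$ indices $j$, some $v\in\ker X$ has $v_j=1$ and $|v_l|\le\delta$ for all $l\ne j$.

Taking $\delta=w/g$ shows that a guarantee needs at least $n-O(\ln n)$ such experiments. With fewer experiments the ambiguity can be almost total. If all true weights are at least $2a_{\max}\delta$ from the endpoints of $V$, each of these links can take any value in $V$ while the data and all other signs stay the same.

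## II. Discussion

The relaxation of PE found in [1] is structurally stable, but it is small for most orientations of the data. Under (T), no method recovers all signs with nonvanishing probability from $0.99n$ randomly oriented measurements, however narrow the fixed intervals are. Substantial savings require structure in the data, as in Theorem 1, or in the weights, such as many exact zeros.

Theorem 3 also extends the main message of [1] to reconstruction with a prior. The signs become certain at exactly the point where the weights themselves are determined to within the gap.

We have not found the constant in Theorem 4. Theorems 2–4 are proved only for uniformly random kernels. They do not cover a single free-running trajectory, whose kernel depends on the network.

## Supplementary Information

Constants $c,C>0$ do not depend on $n$ and may change between occurrences. "W.o.p." means with probability $1-O(n^{-A})$ for every $A$. Standard concentration, net, symmetrization and contraction inequalities are used as in [11].

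In SI-2 to SI-5 we write $\mathcal K=\{Z\theta:\theta\in\mathbb R^k\}$, where $Z$ has independent standard Gaussian rows $z_1,\dots,z_n\in\mathbb R^k$. Adding columns to $Z$ enlarges the kernel, so every reconstruction task becomes harder as $k$ grows.

### SI-1. Proof of Theorem 1

Call $v$ *confusing* if it is the difference of two vectors of $V^n$ with different sign patterns. A kernel guarantees the signs exactly when it contains no confusing vector.

Subtracting the intervals (2) in pairs shows that $v$ is confusing exactly when every $|v_l|$ lies in

$$[0,w]\ \cup\ [g,a_{\max}+\epsilon]\ \cup\ [2a_{\min},2a_{\max}]$$

and at least one lies in the second or third interval. These three intervals correspond to equal signs, a zero and a nonzero sign, and opposite signs. In particular:

- **(F1)** A confusing vector has $g\le\|v\|_\infty\le2a_{\max}$ and has no entry with $w<|v_l|<g$.
- **(F2)** A vector with one entry of modulus $g$, and all others of modulus at most $w$, is confusing.

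(a) Signs determine connectivity, which determines degree. Conversely, let $v\in\mathcal K$ be confusing. We may assume that some $|v_l|$ lies in the second interval, since otherwise $v/2$ is confusing and has this property.

Write $v=a'-a$, choosing $a_l\in I_0$ and $a'_l\in I_{\pm1}$ whenever $|v_l|$ lies in the second interval. At the other indices choose equal or opposite signs. Then $a'$ has larger degree than $a$.

(b) If $w\ge g$, any nonzero vector scaled to have $\|v\|_\infty=g$ is confusing by (F2).

If $w<g$, choose $\rho\in(w/g,1)$ and $L$ with $2a_{\max}\rho^{L-1}<g$. Let $\mathcal K$ be spanned by $\lfloor n/L\rfloor$ disjointly supported copies of $(1,\rho,\dots,\rho^{L-1})$. If $v\in\mathcal K$ were confusing, the moduli in some block would start in $[g,2a_{\max}]$ and end below $g$. The first one below $g$ would be at least $\rho g>w$, contradicting (F1). The confusing vectors form a compact set, so nearby kernels also avoid them.

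(c) Project onto $\mathcal K^\perp$, which has dimension $m=n-k\ge1$. The $3^n$ boxes forming $V^n$ must have disjoint images. Each box contains a cube of side $w_0$, and all lie in a parallel cube of side $2a_{\max}$. Comparing volumes of the images gives $3^nw_0^m\le(2a_{\max})^m$.

For the construction, split the indices into blocks of size at most $\ell$. Measure each block with the classical weights $1,3,\dots,3^{\ell-1}$. Since $3^\ell<1+1/\epsilon$, the result is within $\epsilon(3^\ell-1)/2<1/2$ of the integer whose balanced ternary digits are the signs. ∎

### SI-2. Proof of Theorem 2

Put $R_0=2g^2/w^2$. By monotonicity it suffices to take $k=\lfloor\alpha\ln n\rfloor$ with $0<\alpha<R_0$ and $\alpha\ne c_*$. For $R>\alpha$, Cramér's theorem gives

$$\Pr(|z_l|^2\ge R\ln n)=n^{-\Lambda(R)+o(1)},\qquad \Lambda(R)=\tfrac12\big(R-\alpha-\alpha\ln(R/\alpha)\big).$$

With $y=\alpha/R_0$, we have $\Lambda(R_0)=(g/w)^2(1-y+y\ln y)$. This is strictly decreasing in $y$ and equals $1$ at $\alpha=c_*$.

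**The case $\alpha>c_*$.** Choose $R>R_0$ with $\Lambda(R)<1$. W.h.p. some index $j$ has $|z_j|^2\ge R\ln n$. Take the first such index, and set $v=gZz_j/|z_j|^2$, so that $v_j=g$.

Given $j$ and $z_j$, each other row is a standard Gaussian conditioned on an event of probability at least $1/2$. Hence

$$\Pr\Big(\max_{l\ne j}|v_l|>w\ \Big|\ j,z_j\Big)\le4n^{1-R/R_0}\to0 .$$

By (F2), $v$ is confusing w.h.p.

**The case $\alpha<c_*$.** Choose $R\in(\alpha,R_0)$ with $\Lambda(R)>1$. W.h.p. all rows satisfy $|z_l|^2\le R\ln n$. Put $\lambda=\max\{1,w\sqrt R/g\}<\sqrt2$. We claim that w.h.p., for every unit vector $e$ and every $x\in[0,\lambda\sqrt{\ln n}]$,

$$x<z_l\cdot e<x+4\quad\text{for some }l. \tag{3}$$

Take a $(1/\ln n)$-net of the sphere with at most $(3\ln n)^k$ points. For a net point $e'$ and an integer $0\le b\le\lambda\sqrt{\ln n}+2$, the event $z_l\cdot e'\in[b,b+1]$ has probability at least $n^{-\lambda^2/2-o(1)}$. It therefore fails for all $l$ with probability at most $\exp(-n^c)$. A union bound covers all $e'$ and $b$. Passing from $e'$ to a neighbouring $e$ changes each product by $o(1)$. Choosing $b\in[x+1,x+2)$ proves (3).

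Suppose now that $v=Ze/h$ is confusing, with $|e|=1$ and $h>0$. By (F1), $hg\le\sqrt{R\ln n}$, so $hw\le\lambda\sqrt{\ln n}$. Applying (3) at $x=\sqrt{\ln n}$ gives $2a_{\max}h\ge\sqrt{\ln n}$, so $h(g-w)>4$ for large $n$. Applying (3) at $x=hw$ then gives an entry $v_l\in(w,g)$. This contradicts (F1). ∎

### SI-3. Radius and width of the consistent set

Assume (T) throughout SI-3 to SI-5. The first lemma is a version of the radius bound of [7] for our setting.

**Lemma 1.** There are $C_0,c_0>0$ such that the following holds for $C_0k/n\le r\le c_0$ and each $j$. With probability at least $1-2e^{-c_0nr}$, every $\theta$ satisfying $a_l+z_l\cdot\theta\le a_{\max}$ for all $l\ne j$ has $|\theta|\le r$.

*Proof.* Let $T=\{l\ne j:a_l\ge a_{\max}-r/10\}$. By Chernoff's bound, with probability at least $1-e^{-cnr}$ we have $|T|\ge cnr$. This is at least $400k$ if $C_0$ is large. Condition on such a $T$, and put

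$$S=\min_{|e|=1}\sum_{l\in T}(z_l\cdot e)_+ .$$

Symmetrization and contraction give $\mathbb ES\ge|T|/\sqrt{2\pi}-2\sqrt{k|T|}\ge0.29|T|$. Also, $S$ is $\sqrt{|T|}$-Lipschitz in $Z$. Hence $S>|T|/10$ with probability at least $1-e^{-|T|/60}$.

On this event, every $\theta\ne0$ has $z_l\cdot\theta>|\theta|/10$ for some $l\in T$. The constraint at $l$ gives $z_l\cdot\theta\le r/10$. ∎

For the exact width we use the approximate kinematic formula of Amelunxen, Lotz, McCoy and Tropp [12, Theorem I], in the following special case.

> Let $\Gamma\subset\mathbb R^N$ be a closed convex cone, and put $D=\mathbb E\operatorname{dist}(\zeta,\Gamma)^2$ for a standard Gaussian vector $\zeta$. Let $E$ be a uniformly random subspace of dimension $d$. For $\delta\in(0,1)$, put $h=\sqrt{8N\ln(4/\delta)}$. Then $\Pr(E\cap\Gamma\ne\{0\})$ is at most $\delta$ if $d\le D-h$, and at least $1-\delta$ if $d\ge D+h$.

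For a set $J$ of indices, define the convex set

$$P_J=\{\theta:\ a_l+z_l\cdot\theta\in I_{s_l}\text{ for all }l\notin J\},$$

which contains $0$.

**Lemma 2.** Let $k/n^{2/3}\to\tau\in(0,\infty)$ and let $|J|$ be bounded. Let $e$ be a unit vector independent of $(a_l,z_l)_{l\notin J}$. For every $\eta>0$, w.o.p.

$$\left|\frac{\kappa n}{k}\sup_{\theta\in P_J}e\cdot\theta-\sqrt{\frac{2\pi}3}\right|\le\eta .$$

*Proof.* **Reduction to a cone.** By rotation invariance, take $e$ to be the first basis vector. Fix $\beta>0$, and put $t=\beta k/(\kappa n)$ and $N=n-|J|$.

Delete the rows in $J$ from $Z$. Let $\xi$ be the first column of the result, and let $E$ be the span of the other columns. Put

$$B=t^{-1}\prod_{l\notin J}(I_{s_l}-a_l)-\xi,\qquad \Gamma=\bigcup_{x\ge0}xB .$$

Then $P_J$ contains a point with $\theta_1=t$ exactly when $E$ meets $B$.

Each $a_l+t\xi_l$ leaves $I_{s_l}$ with probability at least $ct$, so $0\notin B$ w.o.p. In that case $E$ meets $B$ exactly when $E\cap\Gamma\ne\{0\}$. The subspace $E$ is uniform of dimension $k-1$ and is independent of the closed convex cone $\Gamma$.

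**Distance to the cone.** We have $\operatorname{dist}(\zeta,\Gamma)^2=\inf_{x\ge0}F(x)$, where $F(x)=\operatorname{dist}(\zeta,xB)^2$. The function $F$ is convex because $B$ is convex. For $x>0$,

$$F(x)=\frac{x^2}{t^2}\sum_{l\notin J}\operatorname{dist}\big(a_l+t\xi_l+t\zeta_l/x,\ I_{s_l}\big)^2 .$$

Let $G$ be a standard normal variable. As $\sigma\to0$, dominated convergence at each of the six endpoints gives

$$\mathbb E\operatorname{dist}(a_l+\sigma G,I_{s_l})^2\sim\kappa\sigma^3\int_0^\infty\mathbb E(G-y)_+^2\,dy=\frac\kappa3\sqrt{\frac2\pi}\,\sigma^3 .$$

Taking $\sigma=t\sqrt{1+x^2}/x$, we obtain for each fixed $x>0$

$$\frac{\mathbb EF(x)}{\beta k}\to\Phi(x)=\frac13\sqrt{\frac2\pi}\ \frac{(1+x^2)^{3/2}}{x}.$$

The function $\Phi$ has its unique minimum at $x_0=1/\sqrt2$, with value $\sqrt{3/(2\pi)}$.

The $N$ terms of $F(x)$ are independent and lie between $0$ and $(\zeta_l+x\xi_l)^2$. By Bernstein's inequality, a deviation from the mean by any fixed multiple of $k$ has probability at most $2\exp(-cn^{1/3})$.

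Apply this at $x_0$ and $x_0\pm\gamma$, for a small fixed $\gamma>0$. W.o.p. both outer values exceed $F(x_0)$, and convexity then gives

$$2F(x_0)-\max_\pm F(x_0\pm\gamma)\le\inf F\le F(x_0).$$

Thus $\operatorname{dist}(\zeta,\Gamma)^2/k$ is w.o.p. within any fixed tolerance of $\beta\sqrt{3/(2\pi)}$.

The same holds for $D/k$, where $D$ is the average over $\zeta$ alone. Indeed, $\operatorname{dist}(\zeta,\Gamma)\le|\zeta|$. By Cauchy–Schwarz, the integral of $|\zeta|^2+n$ over the exceptional event is smaller than any power of $1/n$. By Markov's inequality, the corresponding conditional integral is at most $1$ w.o.p.

**Conclusion.** Apply the kinematic formula with $\delta=\exp(-n^{1/6})$, so that $h=O(n^{7/12})=o(k)$. W.o.p., $P_J$ contains a point with $\theta_1=t$ if $\beta<\sqrt{2\pi/3}$, and contains none if $\beta>\sqrt{2\pi/3}$. Since $P_J$ is convex and contains $0$, the lemma follows. ∎

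### SI-4. Proof of Theorem 3

We first show that a consistent vector changes only boundedly many signs. By Lemma 1, w.o.p. every consistent $a+Z\theta$ has $|\theta|\le C_0k/n$. For any fixed $L$, w.o.p. every submatrix formed by $L$ rows of $Z$ has operator norm at most $2\sqrt k$. On these events, a consistent vector that changes at least $L$ signs forces

$$Lg^2\le4k|\theta|^2\le4C_0^2\tau^3+o(1).$$

Fix $L>4C_0^2\tau^3/g^2$. Then every consistent vector changes fewer than $L$ signs.

Apply Lemma 2 to every $J$ with $|J|\le L$, every $j\in J$, and $e=\pm z_j/|z_j|$. There are polynomially many choices, and $|z_j|/\sqrt k$ is w.o.p. within any fixed tolerance of $1$. Hence, w.o.p., for all these choices,

$$\Delta-\eta<\sup_{\theta\in P_J}(\pm z_j\cdot\theta)<\Delta+\eta . \tag{4}$$

If $a+Z\theta$ is consistent and changes the signs in $J_0$, then $\theta\in P_{J_0\cup\{j\}}$. So (4) gives (a).

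For (b), take $J=\{j\}$. By (4) and convexity, some $\theta\in P_{\{j\}}$ has $z_j\cdot\theta=b-a_j$.

Finally, $\Delta=g$ exactly when $\tau=\tau_*$. If $\Delta<g$, then (a) with small $\eta$ excludes every sign change. If $\Delta>g$, choose $\eta<\Delta-g$. By the law of large numbers, a positive fraction of the weights lie within $\Delta-\eta$ of an adjacent interval, and (b) applies to each of them. ∎

### SI-5. Proof of Theorem 4

**(a)** For each $j$, minimize $\sum_{l\ne j}v_l^2$ over $v\in a+\mathcal K$, subject to $v_l\le a_{\max}$ for $l\ne j$. Report the sign of the interval nearest to $v_j$.

The program is feasible and almost surely has a unique solution $a+Z\hat\theta$. The vector $\hat\theta$ depends only on $(a_l,z_l)_{l\ne j}$, so it is independent of $z_j$.

Put $r=g/(4\sqrt{\ln n})$ and $c_1=g/(4C_0)$. By Lemma 1, $|\hat\theta|\le r$ w.o.p. An error at $j$ requires $|z_j\cdot\hat\theta|\ge g/2$. Given $|\hat\theta|\le r$, this has probability at most $2e^{-g^2/(8r^2)}=2n^{-2}$. Summing over $j$ proves (a).

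**(b)** By monotonicity, take $k=\lceil c_2n/\sqrt{\ln n}\rceil$, and put $\sigma=k/n\to0$. No constant below depends on $c_2$.

Let $\theta\sim N(0,\sigma^2I/k)$ be independent of $(a,Z)$. Give the estimator $Z$ and $y=a+Z\theta$, which together determine the original data.

**Step 1: reduction to single links.** Let $\pi$ be the conditional law of the sign vector $s$ given $(Z,y)$. Every estimator succeeds with probability at most

$$\mathbb E\max_{s'}\pi(s')\le\Big(\mathbb E\sum_{s'}\pi(s')^2\Big)^{1/2}=\big(\mathbb E\,\pi(s)\big)^{1/2}.$$

Obtain $s^{(j)}$ from $s$ by changing its $j$th entry according to $\pm1\mapsto0$, $0\mapsto1$. Put $R_j=\pi(s^{(j)})/\pi(s)$. Then $\pi(s)\le1/\sum_jR_j$.

The $R_j$ have the same distribution, so it suffices to prove $R_j\ge n^{-2/3}$ w.h.p. for one $j$. Markov's inequality then shows that w.h.p. this holds for at least half the indices, and so $\pi(s)\le2n^{-1/3}$.

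Fix $j$. Let $\nu$ be the conditional law of $\theta$ given $\mathcal D=(z_l,y_l,s_l)_{l\ne j}$, and let $I'$ be the interval corresponding to the changed sign. Bayes' formula gives

$$R_j\ge\frac{\min_Vp}{\max_Vp}\ \nu(T),\qquad T=\{\theta':a_j+z_j\cdot(\theta-\theta')\in I'\}. \tag{5}$$

Put $\theta^0=\theta$ and $M=\lceil\sqrt n\rceil$. Conditionally on all the variables so far, draw $\theta^1,\dots,\theta^M$ independently from $\nu$. The sequence $(\theta^0,\dots,\theta^M)$ is exchangeable and is independent of $(a_j,z_j)$. Let $\rho_b$ be the distance from $\theta^b$ to the span of its predecessors.

**Step 2: each sample has a new direction.** We claim that there is $c_3>0$ such that

$$\Pr(c_3\sigma\le\rho_b\le1)\to1\quad\text{uniformly in }1\le b\le M. \tag{6}$$

The upper bound holds because $|\theta^b|\le2\sigma$ w.h.p. By exchangeability, $\rho_b$ has the law of $\operatorname{dist}(\theta,E)$, where $E=\operatorname{span}(\theta^1,\dots,\theta^b)$. This subspace is generated from $\mathcal D$ and independent randomness, and it has dimension at most $k/2$.

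We bound the distance by a change of measure. For $\iota\in\{-1,0,1\}$, let $p_\iota$ be $p$ conditioned on $I_\iota$. Define a density on $\mathbb R$ by

$$q_\iota(x)=A_\iota^{-1}\,p_\iota(\bar x)\,e^{-|x-\bar x|/\sigma},$$

where $\bar x$ is the point of $I_\iota$ nearest to $x$. The normalizing constant satisfies $A_\iota\le1+C\sigma$.

Let $Q$ be the law of $(\theta,\mathcal D,E)$ obtained by drawing each $y_l$ independently from $q_{s_l}$, and generating $E$ from $\mathcal D$ by the same rule as before. Under $Q$, the vector $\theta$ is independent of $E$. The bound $\Pr(\chi_d^2\le xd)\le(ex)^{d/2}$ gives, for small $c_3$,

$$Q\big(\operatorname{dist}(\theta,E)<c_3\sigma\big)\le(2ec_3^2)^{k/4}.$$

Write $t_l=z_l\cdot\theta$. Since each $\ln p_\iota$ is Lipschitz, the log-likelihood ratio of the true law to $Q$ is at most $\sum_{l\ne j}Y_l$, where

$$Y_l=C\sigma+C|t_l|+\sigma^{-1}\operatorname{dist}(a_l+t_l,I_{s_l}).$$

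Given $t_l$, the distance here is at most $|t_l|$ and is nonzero with probability at most $C|t_l|$. Hence, given $\theta$ with $|\theta|\le2\sigma$, the $Y_l$ are independent and satisfy $\mathbb EY_l\le C\sigma$ and $\mathbb EY_l^2\le C\sigma$. By Chebyshev's inequality, $\sum Y_l\le C_1k$ w.h.p. Therefore

$$\Pr(\rho_b<c_3\sigma)\le o(1)+e^{C_1k}(2ec_3^2)^{k/4}.$$

Choosing $c_3$ small proves (6).

**Step 3: some sample changes the sign.** Condition on $a_j$ and on all the $\theta^b$. Reveal $z_j\cdot\theta^0,z_j\cdot\theta^1,\dots$ in order. Given the past, $z_j\cdot(\theta^0-\theta^b)$ is normal with standard deviation $\rho_b$ and some mean $\mu_b$. Unconditionally,

$$\mathbb E\mu_b^2\le\mathbb E|\theta^0-\theta^b|^2\le4\sigma^2\to0 .$$

Call step $b$ *good* if $c_3\sigma\le\rho_b\le1$ and $|\mu_b|\le1$. This is determined by the past. By (6) and Markov's inequality, w.h.p. at least $M/2$ steps are good.

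At a good step, the conditional probability that $\theta^b\in T$ is at least

$$\frac{|I'|}{3}\exp\left(-\frac{(2a_{\max}+1)^2}{2c_3^2\sigma^2}\right)\ge n^{-1/4},$$

provided $c_2$ and $n$ are large. The probability of $M/2$ good steps without a hit is at most $(1-n^{-1/4})^{M/2}\to0$. So w.h.p. some $\theta^b$ with $b\ge1$ lies in $T$.

The probability that this happens while $\nu(T)\le n^{-3/5}$ is at most $Mn^{-3/5}\to0$. Hence $\nu(T)>n^{-3/5}$ w.h.p., and (5) gives $R_j\ge n^{-2/3}$ w.h.p. ∎

### SI-6. Proof of Theorem 5

We use two results about independent copies of a centred subgaussian variable of variance one.

- **Smallest singular value [13].** An $N\times m$ matrix of such entries, with $N\ge m$, satisfies, for every $x>0$,
$$\Pr\big(s_{\min}\le x(\sqrt N-\sqrt{m-1})\big)\le(Cx)^{N-m+1}+e^{-cN}.$$
- **Hanson–Wright inequality [14].** A vector $\phi$ of such entries and a fixed matrix $H$ satisfy
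$$\Pr(|\phi^\top H\phi-\operatorname{tr}H|>x)\le2\exp\big(-c\min\{x^2/\|H\|_F^2,\ x/\|H\|\}\big).$$

Adding rows shrinks the kernel, so we may take $k=n-m=\lceil A\ln n\rceil$ with $A$ large. The other constants below do not depend on $A$.

Let $\phi_1,\dots,\phi_n$ be the columns of the matrix $X_0$ obtained by centring and standardizing the entries of $X$. Put $G=\sum_l\phi_l\phi_l^\top$. Let $G_j$ and $G_{jl}$ be the same sum with the indicated terms omitted. By the singular value bound and a union bound, w.h.p. all these matrices have inverses of norm at most $\beta=Cn/k^2$.

**Step 1.** We show that w.h.p. $Q_l=\phi_l^\top G_l^{-1}\phi_l$ is at least $n/(4k)$ for every $l$.

By the Sherman–Morrison formula,

$$\sum_l\frac1{1+Q_l}=n-\sum_l\phi_l^\top G^{-1}\phi_l=k .$$

So some $Q_l$ is at least $n/k-1$.

Put $T_l=\operatorname{tr}G_l^{-1}$. The matrix $G_l^{-1}-G^{-1}$ is positive semidefinite, of rank at most one and norm at most $\beta$. Thus any two of the $T_l$ differ by at most $\beta$. Since $\|G_l^{-1}\|_F^2\le\beta T_l$, the Hanson–Wright inequality gives, w.h.p. for all $l$,

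$$|Q_l-T_l|\le T_l/2+C\beta\ln n .$$

Combining these facts, every $Q_l$ is at least $\frac13(n/k-1)-C\beta\ln n$. For large $A$ and $n$, this exceeds $n/(4k)$.

**Step 2.** Define $v^{(j)}$ by $v^{(j)}_j=1$ and, for $l\ne j$,

$$v^{(j)}_l=-\phi_l^\top G_j^{-1}\phi_j=-\frac{\phi_l^\top G_{jl}^{-1}\phi_j}{1+Q_{jl}},\qquad Q_{jl}=\phi_l^\top G_{jl}^{-1}\phi_l\ge Q_l .$$

The first expression shows that $X_0v^{(j)}=0$. The column $\phi_j$ is independent of $G_{jl}^{-1}\phi_l$, whose squared norm is at most $\beta Q_{jl}$. Hence, w.h.p., for all $l\ne j$,

$$|v^{(j)}_l|\le\frac{C\sqrt{\beta Q_{jl}\ln n}}{1+Q_{jl}}\le C\sqrt{\frac{\beta\ln n}{Q_l}}\le\frac{C}{\sqrt A}=:\gamma .$$

**Step 3.** It remains to restore the mean. Let $\Sigma_j$ be the sum of the entries of $v^{(j)}$. Fix an integer $L$, and let $J$ consist of $L$ indices with the largest $|\Sigma_j|$. For $j\notin J$, put

$$v=v^{(j)}-\frac1L\sum_{h\in J}\frac{\Sigma_j}{\Sigma_h}\,v^{(h)},$$

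with $0/0=0$. Then $X_0v=0$ and the entries of $v$ sum to zero, so $Xv=0$.

We have $|v_j|\ge1-\gamma$, and all other entries have modulus at most $2\gamma+1/L$. Choose $A$ and $L$ so large that $2\gamma+1/L\le\delta(1-\gamma)$, and divide by $v_j$. ∎
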